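# The Oracle Complexity of Inexact Relax-and-Cut Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiwiel's inexact dynamic bundle method minimizes a finite convex function over $\mathbb R^n_+$. Its optimality measure is known to vanish along a subsequence, with no rate. We give a dynamic bundle method with a different prox term whose measure is $O(k^{-1/2})$ along the whole sequence, provided the optimal value and the asymptotic oracle error at descent steps are finite. We apply it to Lagrangian relaxation of feasible convex programs whose data are normalized on a Euclidean ball. With bounded errors, accuracy $\tau$ takes $O(\tau^{-2})$ Lagrangian subproblems and $O(\tau^{-4})$ calls of a separation oracle that accepts any point of the ball. These bounds do not involve the number of constraints, the dimension or the size of the multipliers. In the worst case over all problem sizes, both are optimal for deterministic and randomized methods that dualize only generated constraints. If separation is confined to convex combinations of subproblem solutions, as in Kiwiel's method, the worst-case complexity is $\exp(\Theta(1/\tau))$.

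**Keywords** Nondifferentiable optimization · Bundle methods · Lagrangian relaxation · Relax-and-cut · Oracle complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

This paper concerns the number of oracle calls needed to solve the problem

$$f_*:=\inf\{f(u):u\in C\},\tag{1.1}$$

where $f:C\to\mathbb R$ is convex and $C$ is the cone of nonnegative, finitely supported vectors $u=(u_i)_{i\in N}$. Usually $N=\{1,\dots,n\}$ with $n$ huge, so that $C=\mathbb R^n_+$, but $N$ may be infinite.

At a trial point $u^j\in C$, an *optimization oracle* supplies an affine minorant

$$f_j(\cdot):=b_j+\langle g^j,\cdot\rangle\le f(\cdot),\qquad f_u^j:=f_j(u^j)=f(u^j)-\varepsilon_f^j,\tag{1.2}$$

whose error $\varepsilon_f^j\ge0$ is not known. The leading example is the Lagrangian dual of the program

$$\psi_0^{\max}:=\max\ \psi_0(z)\quad\text{s.t.}\quad\psi_i(z)\ge0,\ i\in N,\quad z\in Z.\tag{1.3}$$

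Here $f(u):=\max_{z\in Z}\{\psi_0(z)+\langle u,\psi(z)\rangle\}$, and an approximate maximizer $z^j\in Z$ gives $b_j=\psi_0(z^j)$ and $g^j=\psi(z^j)$. A *dynamic*, or *relax-and-cut*, method dualizes only a working set of constraints, which it obtains from a *separation oracle*.

Such methods were analyzed in [3,8,14]. Kiwiel [17] treated unknown errors and a weak separation oracle. His method produces points $\hat u^k$, their oracle values $f_{\hat u}^k$, and optimality measures $V_k$ such that

$$f_{\hat u}^k\le f(u)+V_k(1+|u|_1)\quad\text{for all }u\in C.\tag{1.4}$$

Let $\varepsilon_f^\infty$ be the upper limit of the errors at the points $\hat u^k$. The main theorem of that paper [17, Thm. 3.6] assumes a locally bounded oracle and $\varepsilon_f^\infty<\infty$. It states that $\overline{\lim}_kf(\hat u^k)\le f_*+\varepsilon_f^\infty$, and that a subsequence of $\{V_k\}$ vanishes if $f_*>-\infty$. Primal solutions are recovered along this subsequence [17, Thm. 5.2]. No rate is given, and the proof uses the fact that the working set can grow only $n$ times in a row.

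The known efficiency estimates do not fill this gap. Those for bundle methods [7,15,18,19] use complete subgradients and depend on their Euclidean norms, which may be of order $\sqrt n$. The general theory of inexact oracles in [21] is asymptotic. Multiplicative weights methods [22] need a number of iterations logarithmic in $n$, but evaluate every constraint. Projection-free methods such as [1] optimize arbitrary linear functions over $Z$, which the oracle (1.2) does not allow.

We prove the following results.

- In the setting of [17], our method has the limiting accuracy of [17, Thm. 3.6] without local boundedness of the oracle. If $f_*$ and $\varepsilon_f^\infty$ are finite, it satisfies (1.4) with $V_k=O(k^{-1/2})$ along the whole sequence (Theorem 3.4).
- Suppose (1.3) is feasible and normalized on a ball $B\supset Z$ (see Sect. 4.1), and points of $B$ can be separated. Then $V_k\le(10+4\varepsilon)/\sqrt k$, where $\varepsilon$ is the error at $\hat u^k$, and $k$ iterations make at most $26k^2$ separation calls. The measure $V_k$ also bounds the infeasibility of a primal aggregate (Theorem 4.2). The number of constraints is arbitrary, and dual solutions need not exist.
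- On this class, every relax-and-cut method needs $\Omega(\tau^{-2})$ optimization calls and $\Omega(\tau^{-4})$ separation calls in the worst case to reach accuracy $\tau$, even with exact oracles and randomization (Theorem 5.2). Our method attains both bounds at once.
- On the same class, if only convex combinations of the points $z^j$ may be separated, the worst-case number of calls is $\exp(\Theta(1/\tau))$ for bounded errors (Theorems 6.1 and 6.4).

The last lower bound applies to the relax-and-cut method of [17]. Hence our estimates could not come from a sharper analysis of that method. We change its prox term so that distances are measured between aggregated constraints rather than between multipliers. This moves the point to be separated away from the primal aggregate.

Several ingredients are borrowed. The prox step followed by a projection comes from [16], and the threshold test for extending the working set from [17]. Lifting to a cone and bounding the iterates as in the perceptron algorithm is a known device; see [6,11] and also [12]. Approximate projections are computed by oracle calls in [10]. The sources of the lower-bound techniques are named in Sects. 5 and 6.

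Section 2 states the method and Sect. 3 analyzes it. Section 4 deals with Lagrangian relaxation, Sect. 5 with lower bounds, and Sect. 6 with separation at aggregate points.

We write $|\cdot|$ for Euclidean norms, $|\cdot|_1$ for the $l_1$-norm, $P_S$ for the projector onto a closed convex set $S$, and $e_i$ for coordinate vectors.

## 2 The lifted dynamic bundle method

### 2.1 Represented subgradients and separation

We assume that there are a Euclidean space $\mathcal H$ and vectors $a_i\in\mathcal H$, $i\in N$, such that the optimization oracle describes $f_j$ by a pair $(b_j,h^j)\in\mathbb R\times\mathcal H$ with

$$g_i^j=\langle a_i,h^j\rangle,\qquad|a_i|\le1,\qquad i\in N.\tag{2.1}$$

The vectors $a_i$ are accessed through a separation oracle with a fixed parameter $\beta\in(0,1]$. Given $q\in\mathcal H$ and $\delta>0$, it does one of two things:

$$\begin{aligned}&\text{it returns some }i\in N\text{ and }a_i\text{ with }\langle a_i,q\rangle\le-\beta\delta,\ \text{ or}\\&\text{it confirms that }\langle a_i,q\rangle\ge-\delta\text{ for all }i\in N.\end{aligned}\tag{2.2}$$

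For finite $N$ this is no restriction. In the *coordinate representation* $\mathcal H=\mathbb R^n$, $a_i=e_i$, $h^j=g^j$, condition (2.2) with $\beta=1$ asks for a component below a threshold, as in Step 3 of [17, Alg. 2.3]. Section 4 uses a representation in which $|h^j|$ does not grow with $n$.

We add an index $0\notin N$ for the objective. Let $N_0:=N\cup\{0\}$. In $\mathbb R\times\mathcal H$ define, for $i\in N$ and finite $I\subset N$,

$$\bar a_0:=(1,0),\qquad\bar a_i:=(0,a_i),\qquad K(I):=\Big\{\sum_{i\in I\cup\{0\}}\lambda_i\bar a_i:\lambda\ge0\Big\}.$$

**Lemma 2.1** *Let $x:=P_{K(I)}(y)$ and $p:=x-y$.*

(1) *We have $|x|\le|y|$ and $\langle\bar a_i,p\rangle\ge0$ for $i\in I\cup\{0\}$.*

(2) *If $\langle\bar a_i,p\rangle=-\sigma<0$, the squared distance from $y$ to $K(I\cup\{i\})$ is at most $|p|^2-\sigma^2$.*

*Proof* (1) The projector is nonexpansive and fixes $0$. Next, $\langle p,x'-x\rangle\ge0$ for all $x'\in K(I)$; take $x'=x+\bar a_i$.

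(2) The point $x+\sigma\bar a_i$ lies in $K(I\cup\{i\})$, and $|p+\sigma\bar a_i|^2\le|p|^2-\sigma^2$. □

### 2.2 The method

The iterate $x^k$ is stored together with a representation $x^k=\sum_i\lambda_i^k\bar a_i$, where $\lambda^k\ge0$ vanishes outside $I_k\cup\{0\}$.

**Algorithm 2.2** (lifted dynamic bundle method)

**Step 0** (*Initiation*). Set $x^1:=0$, $\lambda^1:=0$, $I_1:=\emptyset$, $f_{\hat u}^0:=\infty$ and $k:=1$.

**Step 1** (*Oracle call and descent test*). Set $u_i^k:=\lambda_i^k/(1+\lambda_0^k)$, $i\in N$. Obtain $b_k$, $h^k$ and $f_u^k$ at $u^k$. If $f_u^k<f_{\hat u}^{k-1}$, set $\ell(k):=k$ (*descent step*); otherwise set $\ell(k):=\ell(k-1)$. Let $\hat u^k:=u^{\ell(k)}$ and $f_{\hat u}^k:=f_u^{\ell(k)}$.

**Step 2** (*Lifting*). Set $d_0^k:=b_k-f_{\hat u}^k$ and $d^k:=(d_0^k,h^k)$. If $d^k=0$, stop. Otherwise set $w^k:=d^k/|d^k|$.

**Step 3** (*Prox step*). Choose $\hat w^k\in\operatorname{co}\{w^1,\dots,w^k\}$ with $|x^k-\hat w^k|\le|x^k-w^k|$. Set $y^k:=x^k-\hat w^k$.

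**Step 4** (*Projection*). Find $x^{k+1}:=P_{K(I_k)}(y^k)$ and its coefficients $\lambda^{k+1}$. Set $p^k=(p_0^k,q^k):=x^{k+1}-y^k$.

**Step 5** (*Working set extension*). Call the separation oracle with $q=q^k$ and $\delta=k^{-1/2}$. If it returns an index, add it to $I_k$ and repeat from Step 4.

**Step 6** (*Working set reduction*). Choose $I_{k+1}$ with $\{i\in I_k:\lambda_i^{k+1}>0\}\subset I_{k+1}\subset I_k$. Set $k:=k+1$ and return to Step 1.

**Remark 2.3** (1) If Step 2 stops, then $f_k\equiv f_{\hat u}^k$, so $f_{\hat u}^k\le f_*$ and $f(\hat u^k)\le f_*+\varepsilon_f^{\ell(k)}$.

(2) Step 3 may simply take $\hat w^k=w^k$. Alternatively, for any bundle $J_k\subset\{1,\dots,k\}$ containing $k$, it may solve

$$y^k=\arg\min_y\Big\{\max_{j\in J_k}\langle w^j,y\rangle+\tfrac12|y-x^k|^2\Big\}.$$

By duality, $x^k-y^k$ is then the projection of $x^k$ onto $\operatorname{co}\{w^j\}_{j\in J_k}$, so it qualifies as $\hat w^k$.

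(3) Step 4 is a nonnegative least-squares problem. By Carathéodory's theorem, one can keep $|I_{k+1}|\le\dim\mathcal H$. Indices may be dropped at every iteration, whereas [17] drops them only after descent steps.

## 3 Convergence

In this section we assume that Step 2 never stops. Unless stated otherwise, $x^{k+1}$ and $p^k$ have their values at Step 6.

### 3.1 The cycle between Steps 4 and 5

**Lemma 3.1** *Iteration $k$ calls the separation oracle at most $1+k/\beta^2$ times, and*

$$\langle\bar a_i,p^k\rangle\ge-k^{-1/2}\quad\text{for all }i\in N_0.\tag{3.1}$$

*Proof* At the first execution of Step 4 we have $x^k\in K(I_k)$, so $|p^k|\le|x^k-y^k|=|\hat w^k|\le1$. By (2.2) and Lemma 2.1(2), each returned index reduces $|p^k|^2$ by at least $\beta^2/k$. Hence at most $k/\beta^2$ indices are returned. The final call gives (3.1) for $i\in N$, and Lemma 2.1(1) gives it for $i=0$. □

### 3.2 Aggregate linearizations

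Adding the convex combinations of Step 3, we can write

$$\sum_{j=1}^k\hat w^j=\sum_{j=1}^k\mu_j^kw^j\quad\text{with}\quad\mu_j^k\ge0,\quad\sum_{j=1}^k\mu_j^k=k.$$

Let $\Omega_k:=\sum_j\mu_j^k/|d^j|$. Define convex weights, an aggregate and the *optimality measure* by

$$\alpha_j^k:=\frac{\mu_j^k}{\Omega_k|d^j|},\qquad\hat d^k:=\sum_{j=1}^k\alpha_j^kd^j,\qquad V_k:=\frac{4\sqrt k}{\Omega_k}=\frac4{\sqrt k}\sum_{j=1}^k\alpha_j^k|d^j|.\tag{3.2}$$

All of these are computable.

**Lemma 3.2** *We have $\langle\bar a_i,\hat d^k\rangle\ge-V_k$ for all $i\in N_0$. Consequently,*

$$\sum_j\alpha_j^kb_j\ge f_{\hat u}^k-V_k\quad\text{and}\quad\sum_j\alpha_j^kg_i^j\ge-V_k\ \text{ for all }i\in N.\tag{3.3}$$

*Proof* By (2.1) and the definition of $u^j$,

$$\langle d^j,x^j+\bar a_0\rangle=(1+\lambda_0^j)(b_j-f_{\hat u}^j)+\sum_{i\in N}\lambda_i^jg_i^j=(1+\lambda_0^j)\big(f_j(u^j)-f_{\hat u}^j\big)\ge0.$$

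Thus $\langle w^j,x^j\rangle\ge-\langle w^j,\bar a_0\rangle\ge-1$. Lemma 2.1(1) and Step 3 now give

$$|x^{j+1}|^2\le|y^j|^2\le|x^j-w^j|^2\le|x^j|^2+3,$$

so $|x^{k+1}|\le\sqrt{3k}$. Since $\hat w^j=p^j+x^j-x^{j+1}$ and $x^1=0$,

$$\Omega_k\hat d^k=\sum_{j=1}^k\hat w^j=\sum_{j=1}^kp^j-x^{k+1}.$$

Take the inner product with $\bar a_i$ and use (3.1):

$$\Omega_k\langle\bar a_i,\hat d^k\rangle\ge-\sum_{j=1}^kj^{-1/2}-\sqrt{3k}\ge-4\sqrt k.$$

This proves the first assertion. For $i\in N$ it is the second part of (3.3). For $i=0$ it implies the first part, because $f_{\hat u}^j\ge f_{\hat u}^k$ for $j\le k$. □

**Remark 3.3** Lemmas 3.1 and 3.2 use only two properties of the numbers $f_{\hat u}^j$: they are nonincreasing, and $f_{\hat u}^j\le f_j(u^j)$. Both lemmas therefore remain true if Step 1 works with any values $f_u^j\le f_j(u^j)$.

### 3.3 Synthesis

To bound $V_k$ we use the following growth condition, with a constant $G\ge0$ unknown to the method:

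$$|h^j|\le G+f(0)-b_j\quad\text{for all }j.\tag{3.4}$$

Since $b_j\le f(0)$, it holds if $|h^j|\le G$ for all $j$.

*Condition (3.4) is automatic in the setting of* [17], where $f$ is finite on $\mathbb R^n$ and $f_j\le f$ on $\mathbb R^n$. Indeed, maximizing over the unit ball gives $b_j+|g^j|\le\max_{|u|\le1}f(u)$. So the coordinate representation satisfies (3.4) with $G:=\max_{|u|\le1}f(u)-f(0)$, whatever the errors are.

Let $f_{\hat u}^\infty:=\lim_kf_{\hat u}^k$ and $\varepsilon_f^\infty:=\overline{\lim}_k\varepsilon_f^{\ell(k)}$.

**Theorem 3.4** *Suppose that (2.1), (2.2) and (3.4) hold, Algorithm 2.2 does not stop, and $\varepsilon_f^\infty<\infty$. Then:*

(1) *The estimate (1.4) holds for every $k$. The first $k$ iterations make $k$ optimization calls and at most $k+k(k+1)/(2\beta^2)$ separation calls.*

(2) $f_{\hat u}^\infty\le f_*\le\underline{\lim}_kf(\hat u^k)\le\overline{\lim}_kf(\hat u^k)=f_{\hat u}^\infty+\varepsilon_f^\infty$.

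(3) *If $f_*>-\infty$, then*

$$V_k\le\frac{8G+24\big(f(0)-f_*+\varepsilon_f^\infty\big)}{\sqrt k}\quad\text{for all }k\ge256.$$

*Proof* (1) For $u\in C$, (3.3) gives $f(u)\ge\sum_j\alpha_j^kf_j(u)\ge f_{\hat u}^k-V_k-V_k|u|_1$. The count follows from Lemma 3.1.

(2) Let $\Delta_k:=f(0)-f_{\hat u}^k$; it is nonnegative because $u^1=0$. For $j\le k$ we have $0\le f(0)-b_j\le\Delta_k-d_0^j$. Hence $|d_0^j|\le2\Delta_k-d_0^j$, and (3.4) gives $|h^j|\le G+\Delta_k-d_0^j$. Therefore

$$|d^j|\le G+3\Delta_k-2d_0^j.$$

Average with the weights $\alpha_j^k$ and use $\sum_j\alpha_j^kd_0^j\ge-V_k$ from Lemma 3.2. By (3.2), we get $\sqrt k\,V_k\le4(G+3\Delta_k)+8V_k$, so

$$V_k\le8(G+3\Delta_k)/\sqrt k\quad\text{for }k\ge256.\tag{3.5}$$

If $f_{\hat u}^\infty>-\infty$, then $V_k\to0$ by (3.5), and (1.4) yields $f_{\hat u}^\infty\le f_*$. This inequality is trivial if $f_{\hat u}^\infty=-\infty$. The other relations follow from $f_*\le f(\hat u^k)=f_{\hat u}^k+\varepsilon_f^{\ell(k)}$.

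(3) By (2), $f_{\hat u}^k\ge f_{\hat u}^\infty\ge f_*-\varepsilon_f^\infty$. Substitute this into (3.5). □

## 4 Lagrangian relaxation

### 4.1 The primal problem

Let $B$ be the closed unit ball of a Euclidean space $\mathcal Z$. We call program (1.3) *normalized* if:

(a) $Z\subset B$ is nonempty, compact and convex;

(b) $\psi_0$ is concave and upper semicontinuous on $Z$, with $|\psi_0|\le1$ there;

(c) each $\psi_i$, $i\in N$, is concave on $B$, and for every $z\in B$ there is an affine function $\psi_{i,z}$ such that

$$\psi_{i,z}(z)=\psi_i(z),\qquad\psi_{i,z}\ge\psi_i\ \text{ and }\ |\psi_{i,z}|\le1\ \text{ on }B.\tag{4.1}$$

For affine constraints, (c) just says that $|\psi_i|\le1$ on $B$. Other balls and other bounds on the data are reduced to this case by rescaling.

Given $u^j\in C$, the optimization oracle returns a point $z^j\in Z$, the value $\psi_0(z^j)$, and

$$f_u^j:=\psi_0(z^j)+\langle u^j,\psi(z^j)\rangle=f(u^j)-\varepsilon_f^j.\tag{4.2}$$

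The *primal separation oracle* receives $z\in B$ and a threshold $\zeta>0$. It returns some $i$ with $\psi_i(z)<-\zeta$, together with $\psi_{i,z}$, or reports that no such $i$ exists. As in [17, Eq. (7.4)], the constraint need not be a most violated one. Unlike in [17], the point $z$ may lie outside $Z$.

### 4.2 Cuts as dual variables

We run Algorithm 2.2 with a set of *cuts* in place of $N$. The cuts are the functions $\psi_{i,z}$, each labelled by its index $i$, and the unlabelled *ball cuts* $\frac12(1-\langle v,\cdot\rangle)$ with $|v|=1$. Ball cuts take values in $[0,1]$ on $B$. For a cut $\chi$ and an oracle point $z^j$, set

$$\mathcal H:=\mathbb R\times\mathcal Z,\qquad a_\chi:=(\chi(0),\nabla\chi),\qquad h^j:=(1,z^j),\qquad b_j:=\psi_0(z^j).\tag{4.3}$$

Then $\langle a_\chi,h^j\rangle=\chi(z^j)$ and $|a_\chi|\le|\chi(0)|+|\nabla\chi|=\max_B|\chi|\le1$.

Step 1 now produces multipliers $\tilde u_\chi^j$ for the cuts. We let $u_i^j$ be the sum of the multipliers of the cuts labelled $i$, call the optimization oracle at $u^j$, and use $u^j$ and the value (4.2) in the descent test. By (4.1),

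$$f_u^j\le b_j+\sum_\chi\tilde u_\chi^j\chi(z^j),$$

so Lemmas 3.1 and 3.2 apply by Remark 3.3, once we have an oracle satisfying (2.2).

**Lemma 4.1** *For the cuts, an oracle satisfying (2.2) with $\beta=1/5$ can be implemented with at most one primal separation call per query.*

*Proof* Let $q=(s,v)$ and $t:=s+2\delta/5$.

If $|v|\ge t$, return the ball cut given by $v/|v|$, or by any unit vector if $v=0$. It has $\langle a_\chi,q\rangle=(s-|v|)/2\le-\delta/5$.

Otherwise $t>0$ and $z:=v/t\in B$. For every cut,

$$\langle a_\chi,q\rangle=t\chi(z)-\tfrac25\delta\chi(0),\qquad|\chi(0)|\le1.$$

Call the primal oracle at $z$ with $\zeta:=3\delta/(5t)$. If it returns $\chi=\psi_{i,z}$, then $\langle a_\chi,q\rangle\le-\frac35\delta+\frac25\delta=-\delta/5$. If it returns nothing, every cut satisfies $\chi(z)\ge-\zeta$, and hence $\langle a_\chi,q\rangle\ge-\delta$. □

### 4.3 Primal recovery

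With the weights of (3.2), let $\hat z^k:=\sum_j\alpha_j^kz^j\in Z$. Let $Z_\varepsilon$ be the set of feasible points $z$ with $\psi_0(z)\ge\psi_0^{\max}-\varepsilon$.

**Theorem 4.2** *Let program (1.3) be normalized and feasible, and run Algorithm 2.2 as in Sect. 4.2. Then:*

(1) *For every $k$, the estimate (1.4) holds, and*

$$\psi_0(\hat z^k)\ge f_{\hat u}^k-V_k\ge\psi_0^{\max}-\varepsilon_f^{\ell(k)}-V_k,\qquad\inf_{i\in N}\psi_i(\hat z^k)\ge-V_k.\tag{4.4}$$

(2) *For every $k$, we have $V_k\le(10+4\varepsilon_f^{\ell(k)})/\sqrt k$. The first $k$ iterations make $k$ optimization calls and at most $26k^2$ primal separation calls.*

(3) *If $\varepsilon_f^\infty<\infty$, the distance from $\hat z^k$ to $Z_{\varepsilon_f^\infty}$ tends to $0$ along the whole sequence.*

*Proof* Since $|d^k|\ge1$ by (4.3), the algorithm does not stop.

(1) Concavity of $\psi_0$ and (3.3) give the first inequality of (4.4). The second is weak duality: $f_{\hat u}^k+\varepsilon_f^{\ell(k)}=f(\hat u^k)\ge\psi_0^{\max}$. Applying (3.3) to the cut $\chi=\psi_{i,\hat z^k}$, we get

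$$\psi_i(\hat z^k)=\chi(\hat z^k)=\sum_j\alpha_j^k\chi(z^j)\ge-V_k.$$

Now (1.4) follows from $f(u)\ge\psi_0(\hat z^k)+\langle u,\psi(\hat z^k)\rangle$.

(2) Write $\varepsilon:=\varepsilon_f^{\ell(k)}$. For $j\le k$ we have $-1-\varepsilon\le f_{\hat u}^k\le f_{\hat u}^j\le\psi_0(z^1)\le1$. Thus $|d_0^j|\le2+\varepsilon$, and

$$|d^j|\le\sqrt{(2+\varepsilon)^2+2}\le\tfrac52+\varepsilon.\tag{4.5}$$

The bound on $V_k$ follows from (3.2). By Lemmas 3.1 and 4.1, there are at most $k+25k(k+1)/2\le26k^2$ separation calls.

(3) Here $V_k\to0$. By (4.1), each $\psi_i$ is an infimum of affine functions on $B$, hence upper semicontinuous. So (4.4) places every cluster point of $\{\hat z^k\}$ in $Z_{\varepsilon_f^\infty}$, and $Z$ is compact. □

**Remark 4.3** Suppose there are $n$ affine constraints and Step 6 drops none. By Lemma 2.1(1), no constraint is returned twice, so $k$ iterations also make at most $n+k$ primal separation calls.

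## 5 Lower bounds for relax-and-cut methods

By a *relax-and-cut method* we mean a deterministic or randomized procedure with two properties. First, it knows $\mathcal Z$ and $N$, but learns about the program only through the two oracles of Sect. 4.1. Second, it calls the optimization oracle only at multipliers $u\in C$ supported on constraints already returned by the separation oracle. Its memory and computing time are unrestricted.

Call $\hat u\in C$ *$\tau$-accurate* if

$$f(\hat u)\le f(u)+\tau(1+|u|_1)\quad\text{for all }u\in C.\tag{5.1}$$

A method *reaches accuracy $\tau$* when it calls the optimization oracle at such a point. For an exact oracle, either of (1.4) and (4.4) with $V_k\le\tau$ implies that this has happened. In particular, the method of Theorem 4.2 then reaches accuracy $\tau$ within $k=\lceil100/\tau^2\rceil$ optimization calls and $26k^2$ separation calls.

### 5.1 Chain programs

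Let $\eta>0$ and $\rho\ge0$. Suppose that $z_0,\dots,z_{n-1}\in B$ and $c_1,\dots,c_n\in\mathcal Z$ are orthogonal to a unit vector $o$, and that

$$|c_i|\le1-\rho n,\qquad\langle c_i,z_r\rangle=\begin{cases}-\eta&\text{if }r<i,\\0&\text{if }r\ge i.\end{cases}\tag{5.2}$$

The associated *chain program* has

$$Z:=\operatorname{co}\{z_0,\dots,z_{n-1},o\},\qquad\psi_0:=-\langle o,\cdot\rangle,\qquad\psi_i:=\langle c_i,\cdot\rangle+\rho i.$$

It is a normalized linear program, and $o$ is feasible. The matrix in (5.2) is that of the game in which the larger number wins, a known obstacle for double oracle algorithms [24].

**Lemma 5.1** *Let $u\in C$ have $u_n=0$. Let $r(u)$ be the largest index in its support, with $r(0):=0$. Then $z_{r(u)}$ maximizes the Lagrangian at $u$. Moreover, $u$ is not $\tau$-accurate if $\tau<(\eta-\rho n)/(1+\eta)$.*

*Proof* After the constant $\rho\sum_iiu_i\ge0$ is subtracted, the Lagrangian is nonpositive on $Z$ and vanishes at $z_{r(u)}$. This proves the first claim and shows that $f(u)\ge0$. Since $f(e_n/\eta)=-1+\rho n/\eta$, accuracy of $u$ would imply $0\le-1+\rho n/\eta+\tau(1+1/\eta)$. □

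On chain programs we always use an exact optimization oracle that returns $z_{r(u)}$ when $u_n=0$.

### 5.2 The case of separation at arbitrary points

Part (1) below adapts the classical sign-guessing argument [4,20]. Part (2) uses a two-level chain, hidden by a random frame as in [23].

**Theorem 5.2** *Let $m\ge1$ be an integer and $0<\tau\le1/(4\sqrt m)$. For every relax-and-cut method there are two feasible normalized linear programs, each with an exact optimization oracle and a separation oracle that returns most violated constraints, with the following properties.*

(1) *The first has $2^m$ constraints. With probability at least $1/2$, the method does not reach accuracy $\tau$ within $m/4$ optimization calls, however many separation calls it makes.*

(2) *The second has $m^2$ constraints. With probability at least $1/2$, the method does not reach accuracy $\tau$ with fewer than $m^2$ separation calls, however many optimization calls it makes.*

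*Proof* By averaging, it suffices to prove each claim for a random program.

(1) In $\mathbb R^{m+1}$ let $o:=e_{m+1}$ and $\psi_0:=-\langle o,\cdot\rangle$. For each $\sigma\in\{-1,1\}^m$ take the constraint function $\psi_\sigma:=m^{-1/2}\sum_{l\le m}\sigma_l\langle e_l,\cdot\rangle$. Let $Z:=\operatorname{co}\{\sigma_1^*e_1,\dots,\sigma_m^*e_m,o\}$, with independent uniform signs $\sigma_l^*$. The point $o$ is feasible, and separation reveals nothing about $\sigma^*$.

At the multiplier that puts weight $\sqrt m$ on the constraint $-\sigma^*$, the function $f$ equals $-1$. Since $\tau(1+\sqrt m)<1$, every $\tau$-accurate $u$ has $f(u)<0$.

Given $u$, let $y:=m^{-1/2}\sum_\sigma u_\sigma\sigma$. The oracle inspects the signs $\sigma_l^*$ in order of decreasing $|y_l|$ and stops at the first $l$ with $\sigma_l^*y_l\ge0$. It returns $\sigma_l^*e_l$, which is an exact maximizer; in this case $f(u)\ge0$. If there is no such $l$, all signs have been inspected, and it returns any maximizer.

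A sign inspected for the first time is independent of the past, and ends the scan with probability at least $1/2$. So $k$ calls inspect at most $2k$ distinct signs in expectation. Accuracy $\tau$ requires that all $m$ be inspected. For $k\le m/4$ this has probability at most $1/2$, by Markov's inequality.

(2) Let $n:=m^2$, $\mathcal Z:=\mathbb R^{D+1}$ and $o:=e_{D+1}$, where $D$ will be large. Let $\xi_1,\dots,\xi_m,\theta_1,\dots,\theta_n$ be a uniformly random orthonormal system in $o^\perp$. With $s(r):=\lfloor r/m\rfloor+1$, define

$$z_r:=\frac1{\sqrt2}\Big(\xi_{s(r)}+\frac1{\sqrt m}\sum_{(s(r)-1)m<l\le r}\theta_l\Big),\qquad c_i:=\frac12\Big(\theta_i-\frac1{\sqrt m}\sum_{l\le s(i-1)}\xi_l\Big).$$

Then $|z_r|\le1$ and $|c_i|\le1/\sqrt2$. Put $\eta:=1/\sqrt{8m}$. In $\langle c_i,z_r\rangle$, the vectors $\xi_l$ contribute $-\eta$ if $i>(s(r)-1)m$, and zero otherwise. The vectors $\theta_l$ contribute $\eta$ if $(s(r)-1)m<i\le r$, and zero otherwise. So the inner products are as in (5.2).

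Since $\eta/(1+\eta)>1/(4\sqrt m)$, we can choose $\rho\in(0,1/(4n)]$ with $\tau<(\eta-\rho n)/(1+\eta)$. This gives a chain program. Its separation oracle considers the least index minimizing $\psi_i(z)$, and returns it if its violation exceeds the threshold. By Lemma 5.1, it suffices to show that, with probability at least $1/2$, the first $n-1$ separation calls do not return the index $n$.

Let $F_r$ be the list $\theta_1,\dots,\theta_r,\xi_1,\dots,\xi_{s(r)}$. It determines $z_0,\dots,z_r$ and $c_1,\dots,c_r$. Let $E_r$ be the span of the remaining vectors of the system. The construction ensures that

$$c_i-c_{r+1}\in E_r\quad\text{for all }i>r+1.\tag{5.3}$$

Consider an auxiliary run in which separation call number $r+1$, for $0\le r\le n-2$, is answered as if only the constraints $1,\dots,r+1$ existed. By induction, the point $z\in B$ submitted at this call is a function of $F_r$ and the method's random choices. Let $\pi_r:=P_{E_r}(z)$, or $\pi_r:=0$ if the call is not made.

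Given $F_r$, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $D-n-m$. Hence

$$\mathbb E|\pi_r|^2\le\frac{n+m}{D-n-m}.$$

For large $D$, Markov's inequality and a union bound show that, with probability at least $1/2$, we have $|\pi_r|\le\rho/2$ for all $r\le n-2$. On this event, (5.3) gives at call $r+1$

$$\psi_i(z)-\psi_{r+1}(z)\ge\rho-2|\pi_r|\ge0\quad\text{for all }i>r+1.$$

The true oracle therefore gives the same answers as the auxiliary one during the first $n-1$ calls. None of them is the index $n$. □

Taking $m=\lfloor1/(16\tau^2)\rfloor$ for small $\tau$ shows that both counts of Theorem 4.2 are optimal up to constant factors. This is a worst-case statement over all sizes, since the dimensions of the hard programs grow with $1/\tau$.

## 6 The case of separation at aggregate points

We say that a relax-and-cut method *separates aggregates* if it submits to the separation oracle only convex combinations of points previously returned by the optimization oracle. Both variants in [17, Eqs. (7.5) and (7.6)] choose their points in this way.

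The results below rest on the known fact that a triangular sign pattern of size $n$ can be realized by unit vectors with a margin of order $1/\log n$, and no better [9].

### 6.1 An exponential lower bound

**Theorem 6.1** *Let $m\ge1$ be an integer and $0<\tau<1/(m+2)$. There is a feasible normalized linear program with $2^m$ constraints in dimension $2^{m+1}$, with an exact optimization oracle and a separation oracle that returns most violated constraints, on which every method that separates aggregates needs at least $2^m$ calls of each oracle to reach accuracy $\tau$.*

*Proof* Let $n:=2^m$. Use one coordinate for $o$, and one for each of the $2n-1$ dyadic blocks

$$Q=\{l2^s,\dots,(l+1)2^s-1\}\subset\{0,\dots,n-1\}.$$

Each $r$ lies in $m+1$ blocks. The binary expansion of $i$ partitions $\{0,\dots,i-1\}$ into a family $\mathcal Q_i$ of at most $m+1$ blocks. The vectors

$$z_r:=\frac1{\sqrt{m+1}}\sum_{Q\ni r}e_Q,\qquad c_i:=-\frac1{\sqrt{m+1}}\sum_{Q\in\mathcal Q_i}e_Q$$

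satisfy (5.2) with $\eta=1/(m+1)$ and $\rho=0$. By Lemma 5.1, accuracy $\tau$ cannot be reached before constraint $n$ is generated.

Until then, let $r$ be the largest index for which $z_r$ has been returned. Every aggregate $z$ satisfies $\psi_{r+1}(z)=-\eta=\min_i\psi_i(z)$. The separation oracle returns $r+1$ if its threshold is below $\eta$, and nothing otherwise.

Thus constraint $r+1$ appears only after $z_r$. For $r\ge1$, the point $z_r$ appears only after constraint $r$. Generating constraint $n$ therefore takes at least $n$ calls of each oracle. □

**Remark 6.2** The oracle of [17, Eq. (7.4)] uses the threshold $V_k$ of that paper and must return indices outside the current working set. The answers above meet this requirement. Indeed, the constraints in the working set are violated by at most $V_k$ at the primal aggregate [17, Lem. 5.1], so $r+1$ is not among them when $V_k<\eta$.

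Hence the method of [17, Sect. 7], started with an empty working set, has $f(\hat u^k)-f_*=1$ on this program for all $k\le2^m$. On the same program with exact evaluations, Theorem 4.2 and (1.4) at $u=e_n/\eta$ give

$$f(\hat u^k)-f_*\le10(m+2)/\sqrt k$$

for Algorithm 2.2.

### 6.2 A matching upper bound

The following scheme alternates between the two oracles, like the double oracle variant of [2]. It uses the notation of Sect. 4.2 and a target accuracy $\tau>0$.

**Algorithm 6.3**

**Step 0** (*Initiation*). Start with an empty pool of cuts. Set $t:=1$.

**Step 1** (*Relaxation*). Run Algorithm 2.2 afresh with the pool as its index set, checking (2.2) by inspection, until $V_k\le\tau/4$. Set

$$v^t:=\hat d^k,\qquad W_t:=\operatorname{co}\{v^1,\dots,v^t\},\qquad L_t:=\Big\lceil64\max_{s\le t}|v^s|^2/\tau^2\Big\rceil.$$

**Step 2** (*Cutting*). Set $\omega^1:=v^t$. For $l=1,\dots,L_t$, write $\omega^l=(\kappa,1,z)$ and proceed as follows.

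- If $\kappa<-\tau$, set $\nu^l:=\bar a_0$.
- Otherwise call the primal separation oracle at $z$ with threshold $\tau$. If it returns nothing, stop with output $z$. If it returns a cut $\chi$, add it to the pool and set $\nu^l:=\bar a_\chi$.
- Set $\omega^{l+1}:=P_{W_t}(\omega^l+\frac\tau4\nu^l)$.

**Step 3** (*Loop*). Set $t:=t+1$ and return to Step 1.

**Theorem 6.4** *Let program (1.3) be normalized and feasible, let all errors be at most $\varepsilon_f^{\max}$, and put $\Gamma:=\frac52+\varepsilon_f^{\max}$. Algorithm 6.3 separates aggregates and stops within $\exp(1+2\pi\Gamma/\tau)$ rounds. Each round calls each oracle at most $\lceil256\Gamma^2/\tau^2\rceil$ times. The output $z\in Z$ and the trial point with the least oracle value satisfy (4.4) and (1.4) with $\tau$ in place of $V_k$.*

*Proof* By (4.5), all vectors $d^j$ and $v^t$ have norm at most $\Gamma$. Together with (3.2) and the definition of $L_t$, this bounds the cost of a round.

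Let $\hat f$ be the least oracle value seen so far. Each $(\kappa,1,z)\in W_t$ is a convex combination of vectors $d^j$ from the runs of Step 1. So $z$ is an aggregate, and $\kappa\le\psi_0(z)-\hat f$ by concavity. At termination, therefore, $\psi_0(z)\ge\hat f-\tau$ and $\inf_i\psi_i(z)\ge-\tau$. The remaining estimates follow as in Theorem 4.2(1).

It remains to bound the number of rounds. Suppose that round $t$ is completed, and let $\bar\nu^{t+1}$ be the mean of its vectors $\nu^l$. For $\omega\in W_t$, nonexpansiveness of the projector gives

$$|\omega^{l+1}-\omega|^2\le|\omega^l-\omega|^2+\tfrac\tau2\langle\nu^l,\omega^l-\omega\rangle+\tfrac{\tau^2}{16}.$$

Sum over $l$, using $\langle\nu^l,\omega^l\rangle<-\tau$ and $|\omega^1-\omega|^2\le\tau^2L_t/16$. This yields $\langle\bar\nu^{t+1},\omega\rangle\le-3\tau/4$.

Set $\bar\nu^1:=0$, and suppose that round $T$ is started. For $1\le s<t\le T$, we have just shown that $\langle\bar\nu^t,v^s\rangle\le-3\tau/4$. On the other hand, the cuts forming $\bar\nu^s$ belong to the pool in round $t$, so Lemma 3.2 gives $\langle\bar\nu^s,v^t\rangle\ge-\tau/4$. Hence

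$$\sum_{s\ne t}\frac{\langle\bar\nu^s,v^t\rangle}{t-s}\ge\frac\tau2\sum_{l=1}^{T-1}\frac{T-l}l\ge\frac\tau2\,T(\ln T-1).\tag{6.1}$$

Hilbert's inequality [13, Sect. 8.12] states that $\big|\sum_{s\ne t}x_sy_t/(t-s)\big|\le\pi|x||y|$ for all $x,y\in\mathbb R^T$. Apply it to each coordinate and then use the Cauchy–Schwarz inequality. The left side of (6.1) is at most

$$\pi\Big(\sum_s|\bar\nu^s|^2\Big)^{1/2}\Big(\sum_t|v^t|^2\Big)^{1/2}\le\pi\Gamma T.$$

Thus $\ln T\le1+2\pi\Gamma/\tau$. □

**Remark 6.5** (1) Consider feasible normalized programs of arbitrary size with exact evaluations. By Theorems 6.1 and 6.4, the best accuracy that can be guaranteed with $k$ optimization calls is of order $1/\log k$ when only aggregates are separated. By Theorems 4.2 and 5.2, it is of order $1/\sqrt k$ when any point of $B$ may be separated.

(2) Our optimality claims concern this class of programs. We do not claim that Theorem 3.4(3) is optimal for the coordinate representation; faster rates are known for Euclidean Lipschitz functions on $l_1$-balls [5]. Nor do we extend the finite termination result of [17, Thm. 6.2].

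## References

1. Asgari, K., Neely, M.J.: Nonsmooth projection-free optimization with functional constraints. Comput. Optim. Appl. (2024)
2. Assos, A., Attias, I., Dagan, Y., Daskalakis, C., Fishelson, M.: Online learning and solving infinite games with an ERM oracle. In: Conference on Learning Theory (2023)
3. Belloni, A., Sagastizábal, C.: Dynamic bundle methods. Math. Program. **120**, 289–311 (2009)
4. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory **63** (2017)
5. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026)
6. Dadush, D., Hojny, C., Huiberts, S., Weltge, S.: A simple method for convex optimization in the oracle model. In: Integer Programming and Combinatorial Optimization (2022)
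7. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33** (2023)
8. Emiel, G., Sagastizábal, C.: Dynamic subgradient methods. Tech. rep., IMPA, Rio de Janeiro (2008)
9. Forster, J., Schmitt, N., Simon, H.U., Suttorp, T.: Estimating the optimal margins of embeddings in Euclidean half spaces. Mach. Learn. **51** (2003)
10. Garber, D., Kretzu, B.: New projection-free algorithms for online convex optimization with adaptive regret guarantees. In: Conference on Learning Theory (2022)
11. Grand-Clément, J., Kroer, C.: Conic Blackwell algorithm: parameter-free convex-concave saddle-point solving. In: Advances in Neural Information Processing Systems (2021)
12. Grand-Clément, J., Kwon, J., Orabona, F.: Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531 (2026)
13. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press, Cambridge (1952)
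14. Helmberg, C.: A cutting plane algorithm for large scale semidefinite relaxations. In: Grötschel, M. (ed.) The Sharpest Cut, pp. 233–256. MPS-SIAM, Philadelphia (2004)
15. Kiwiel, K.C.: Efficiency of proximal bundle methods. J. Optim. Theory Appl. **104** (2000)
16. Kiwiel, K.C.: A proximal-projection bundle method for Lagrangian relaxation, including semidefinite programming. SIAM J. Optim. **17**, 1015–1034 (2006)
17. Kiwiel, K.C.: Inexact dynamic bundle methods. Tech. rep., Systems Research Institute, Warsaw (2010)
18. Liang, J.: Primal-dual proximal bundle and conditional gradient methods for convex problems. arXiv:2412.00585 (2024)
19. Liang, J., Monteiro, R.D.C.: A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. SIAM J. Optim. **31** (2021)
20. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
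21. de Oliveira, W., Sagastizábal, C., Lemaréchal, C.: Convex proximal bundle methods in depth: a unified analysis for inexact oracles. Math. Program. **148** (2014)
22. Plotkin, S.A., Shmoys, D.B., Tardos, É.: Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res. **20** (1995)
23. Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. arXiv:1709.03594 (2017)
24. Zhang, B.H., Sandholm, T.: Exponential lower bounds on the double oracle algorithm in zero-sum games. In: International Joint Conference on Artificial Intelligence (2024)
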